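# Slow Cooling: When Annealed Soft-Sign Descent Finds the Flattest Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

`SoftSignum` and `SoftMuon` pass from sign updates to `SGD` by lowering a temperature, but their theory does not say what a gradual passage gains. We show that it can minimize sharpness globally. We study momentum-free updates for overparameterized least squares, with Gaussian gradient noise proportional to the residual, started near a compact connected manifold of zero loss. We assume a spanning condition, which for tanh says that the columns of the Jacobian are nonzero and distinct up to sign. The learning rate $\delta$ is small and constant, and the temperature falls slowly with the accumulated squared updates. With high probability, the iterates converge to a nearly flattest point of the whole manifold, where flatness is measured by the linear stability of `SGD`. The sharpness may have arbitrary local minima, and no noise is injected. All but $O(\delta^{-2})$ iterates are nearly as flat, with a constant depending on the loss. The spanning condition cannot be dropped. On a two-parameter example, sign descent, `SGD` and a hard switch between them remain arbitrarily sharper, under all learning rates that keep them near the manifold.

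## 1 Introduction

Fitting an overparameterized model by least squares means solving
$$\min_{\theta\in\mathbb R^d} f(\theta)=\tfrac12\|r(\theta)\|^2,\qquad r:\mathbb R^d\to\mathbb R^n,\quad n<d.$$
The zeros of $r$ typically form manifolds, which we call *valleys*. The points of a valley have the same loss but differ in their sharpness $S(x)=\lambda_{\max}(\nabla^2f(x))$. The optimizer decides which of them is returned.

Feoktistov et al. (2026) replace the sign step by $-\delta\tanh(\tau m)$, where $m$ is the momentum, and lower the temperature $\tau$ late in training. In their experiments this improves on sign methods and on an abrupt switch to `SGD`. Two questions remain.

1) **Why anneal?** Their convergence theorem fixes $\tau$ and requires $\delta\tau\le 1/(2L)$ for an $L$-smooth loss. Its rate is that of `SGD`, so it does not separate a gradual transition from an abrupt one.

2) **How flat is the result?** Known analyses of `SGD` and `Adam` near a valley follow the iterates for about $\delta^{-2}$ steps and show a local decrease of sharpness (Li et al., 2022; Li et al., 2025). They do not take the iterates out of a local minimum of sharpness.

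One mechanism answers both. Gradient noise points across the valley, but a soft sign bends part of it along the valley. The iterates therefore diffuse for as long as they oscillate, and they stop oscillating only where `SGD` with learning rate $\delta\tau$ is stable. As $\tau$ falls, the flattest points become stable first.

We prove the following.

1) **Global Selection.** Without momentum, under residual-proportional Gaussian noise and a spanning condition, slow annealing at a small learning rate converges with high probability to a nearly flattest point of a compact valley (Theorem 3.5). This covers both the coordinate-wise and the spectral update.

2) **Cost.** In the same setting, all but $O(\delta^{-2})$ iterates are nearly flattest. This is the time scale of the known local results.

3) **The Role of Geometry.** On a family of losses with arbitrary periodic sharpness, the spanning condition is necessary as well as sufficient (Theorem 4.1). Clipping in the Euclidean norm always violates it.

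4) **Separation from a Hard Switch.** On a two-parameter loss, momentum-free sign descent followed by `SGD` cannot leave a bad local minimum of sharpness while staying near the valley. Annealing leaves it (Theorem 4.2).

## 2 Annealed Soft-Sign Updates

### 2.1 Soft-Sign Update

Given a stochastic gradient $g_k$, we take the step $-\delta\,\phi(\tau_kg_k)$. In the framework of Feoktistov et al., $\phi=\nabla V^*$, where $V^*$ is the Fenchel conjugate of a regularizer. Their three examples are:

- `SoftSignum`: $\phi=\tanh$, coordinate-wise;
- algebraic `SoftSignum`: $\phi(v)=v/\sqrt{1+v^2}$, coordinate-wise;
- `SoftMuon`: $\phi(X)=X(I+X^\top X)^{-1/2}$, for a matrix parameter.

Matrices carry the Frobenius norm. On small gradients the method acts as `SGD` with the *effective learning rate* $\eta_k=\delta\tau_k$.

### 2.2 Temperature Schedule

We cool in proportion to the squared length of the updates, in the spirit of AdaGrad-Norm (Ward et al., 2019). This differs from the quantile schedule of Feoktistov et al. It requires no estimate of the optimal sharpness, and it stops when the iterates do.

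> **Algorithm 1** (annealed soft-sign descent)
>
> **Input:** learning rate $\delta$, initial effective rate $\eta_0$, cooling constant $M\ge1$, point $\theta_0$.
>
> For $k=0,1,\dots$, obtain $g_k$ and set
> $$\tau_k=\eta_k/\delta,\qquad \theta_{k+1}=\theta_k-\delta\,\phi(\tau_kg_k),\qquad \frac1{\eta_{k+1}}=\frac1{\eta_k}+\frac{\|\theta_{k+1}-\theta_k\|^2}{M}.$$

## 3 Framework and Convergence

### 3.1 Assumptions

Let $r$ be smooth, with Jacobian $J(\theta)\in\mathbb R^{n\times d}$.

**Assumption 3.1 (Update map).** We have $\phi=\nabla V^*$ with $V^*$ smooth and even. The map $\phi$ and its first two derivatives are bounded, $\nabla\phi(0)=I$, and $\nabla\phi(v)\succeq c\,e^{-C\|v\|}I$ for some $c,C>0$.

**Assumption 3.2 (Stochastic gradients).** For independent $z_k\sim N(0,I_n)$,
$$g_k=J(\theta_k)^\top\big(r(\theta_k)+\Xi(r(\theta_k))z_k\big).$$
The matrix $\Xi(y)$ is smooth and invertible for $y\ne0$, and $\Xi(ty)=|t|\,\Xi(y)$ for all real $t$.

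The *isotropic* choice $\Xi(y)=s\|y\|I$ is a standard model of mini-batch noise (Mori et al., 2022). One may also take $\Xi(y)^2=s^2\operatorname{diag}(y_i^2+\nu\|y\|^2)$ with any $\nu>0$. As $\nu\to0$, this gives the covariance of independent subsampling. The noise always lies in the row space of $J$.

We say that $J$ satisfies the **spanning condition** if
$$\operatorname{span}\{\phi(J^\top a):a\in\mathbb R^n\}=\mathbb R^d.\tag{1}$$

**Assumption 3.3 (Valley).** The manifold $\Gamma$ is a connected component of the set of zeros of $r$ at which $J$ has rank $n$ and satisfies (1). The set $\Omega$ is bounded and open, meets $\Gamma$, and every zero of $r$ in $\overline\Omega$ lies in $\Gamma$.

The valley is *closed* if $\Gamma\subset\Omega$. The main example is a compact component of $\{r=0\}$ on which the rank and spanning conditions hold, with $\Omega$ a small neighborhood of it. If $r$ is periodic, we may work modulo its lattice of periods. The proofs are unchanged.

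**Proposition 3.4.** The three maps of Section 2.1 satisfy Assumption 3.1. For the coordinate-wise maps, (1) holds if and only if the columns of $J$ are nonzero and pairwise distinct up to sign. For `SoftMuon`, (1) holds if the rows of $J$ are nonzero multiples of matrices $b_ic_i^\top$, where the unit vectors $b_i$ and $c_i$ span their respective spaces and $|\langle b_i,b_j\rangle|\ne|\langle c_i,c_j\rangle|$ for $i\neq j$.

*Proof.* See Appendix A.

### 3.2 Convergence Analysis

Where $J(x)$ has rank $n$, consider the residual of linearized `SGD` with learning rate $\eta$, and its Lyapunov exponent:
$$Y_{k+1}=Y_k-\eta J(x)J(x)^\top\big(Y_k+\Xi(Y_k)z_k\big),\qquad \lambda(x,\eta)=\lim_{m\to\infty}\tfrac1m\mathbb E\log\|Y_m\|.\tag{2}$$
The limit does not depend on $Y_0\neq0$ (Lemma B.3). Following Wu et al. (2018) and Chemnitz & Engel (2024), we regard a minimum as flat if it is stable at a large learning rate. The best such rate is
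$$\eta^\star=\sup\{\eta>0:\ \lambda(x,\eta)<0\text{ for some }x\in\Gamma\cap\Omega\}.$$
It is positive because (2) contracts in mean square for small $\eta$. It is finite because $Y_1/(\eta\|Y_0\|)$ has a bounded density, which gives $\lambda\ge\log\eta-C$.

**Theorem 3.5 (Global selection).** Let Assumptions 3.1–3.3 hold. There is $\rho>0$ with the following property. For every $\eta_0>\eta^\star$ and $\varepsilon\in(0,\frac12)$ there are $M_0$ and $C$ such that, if $M\ge M_0$, $\delta\le\delta_0(M)$, and $\theta_0\in\Omega$ satisfies $\delta^2\le\|r(\theta_0)\|\le\rho$, then with probability at least $1-\varepsilon$ either Algorithm 1 leaves $\Omega$ or all of the following hold.

1. The iterates converge to some $\theta_\infty\in\Gamma$, and $\eta_k\downarrow\eta_\infty$, where
$$\eta_\infty\ge(1-\varepsilon)\eta^\star,\qquad \lambda(\theta_\infty,\eta_\infty)\le0.$$
2. All but at most $CM\delta^{-2}$ iterates satisfy $\lambda(\theta_k,\eta_k)\le\varepsilon$.
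3. For $k\ge C/\delta$, we have $\|r(\theta_k)\|\le C\delta\log(1/\delta)$.

If the valley is closed, statements 1–3 hold with probability at least $1-\varepsilon$.

*Proof.* See Appendix B.

**Corollary 3.6 (Hessian sharpness).** For isotropic noise, statement 1 implies
$$S(\theta_\infty)\le\frac{K_{n,s}}{1-\varepsilon}\,\inf_{\Gamma\cap\Omega}S.$$
The factor $K_{n,s}$ depends only on $n$ and $s$, and tends to $1$ as $s\to0$. For $n=1$ it equals $1$ for every $s>0$.

*Proof.* See Appendix C.

### 3.3 Discussion of the Result

**Mechanism.** Saturation keeps the residual at scale $\delta$ even where `SGD` is unstable. At that scale the dynamics are nearly symmetric under $r\mapsto-r$, so the mean motion along the valley is only $O(\delta^2)$ per step. Under (1), the variance of this motion has order $\delta^2$ in every direction. Drift and diffusion are then comparable, and any barrier of sharpness is crossed in $O(\delta^{-2})$ active steps.

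**Main difficulty.** The valley is absorbing, and the residual can spend arbitrarily long near zero. The usual averaging over a uniformly mixing fast variable is therefore unavailable. We use instead that the *sign* of the residual mixes quickly even when its magnitude does not.

**Limitations.** The theorem does not cover momentum, weight decay, exact mini-batch sampling or the quantile schedule. We do not estimate $M_0$, $\delta_0$ or $C$. Since the sharpness is arbitrary, the required cooling may be very slow. Statement 2 counts the exceptional iterates and does not bound the index of the last one. We report no experiments and make no claim about generalization.

## 4 Method Analysis

### 4.1 Necessity of the Spanning Condition

Fix $J_0$ of rank $n$, and let $\Pi$ be the orthogonal projection onto $\ker J_0$. For a smooth positive function $\psi$, periodic under a full lattice in $\ker J_0$, put
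$$r(\theta)=\psi(\Pi\theta)\,J_0\theta.\tag{3}$$
The valley is $\ker J_0$. On it, $J=\psi J_0$ and $S=\psi^2\|J_0\|^2$.

**Theorem 4.1.** Let Assumptions 3.1 and 3.2 hold. If $J_0$ satisfies (1), then Theorem 3.5 applies to every loss (3), with a closed valley. Otherwise, for every $K>1$, there are a loss (3) and an open set of initial points, meeting the valley, from which every limit in the valley has sharpness $K\min S$. This holds for all learning rates and temperatures, and also with a momentum buffer initialized at zero.

*Proof.* See Appendix C.

A radial map, such as $\phi(v)=v/\sqrt{1+\|v\|^2}$, never satisfies (1). Bounded updates alone therefore do not give global selection.

### 4.2 Hard Switch

A *hard switch* takes steps parallel to $\operatorname{sign}(g_k)$ up to some time, and steps parallel to $g_k$ afterwards. Either phase may be empty. The switching time and all step lengths may be chosen adaptively, so learning-rate decay and norm clipping are included.

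**Theorem 4.2.** For every $K>1$ there is a periodic loss with $d=2$, $n=1$, a closed valley and $\min S=1/K$, together with an open set of initial points meeting the valley, such that the following hold under isotropic noise.

1. Every hard switch that stays within distance $1/4$ of the valley can converge only to minima with $S\ge1$.
2. Under the conditions of Theorem 3.5, annealed `SoftSignum` stays within that distance and converges to a minimum with $S\le1/((1-\varepsilon)K)$, with probability at least $1-\varepsilon$.

*Proof.* See Appendix C.

In this example neither endpoint of the interpolation can explore the valley. Exploration comes from the intermediate temperatures.

## 5 Related Work

**Sharpness reduction.** Label noise, large steps and perturbations produce a local descent of sharpness (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022; Arora et al., 2022; Ahn et al., 2024; Caporali et al., 2026). Li et al. (2025) extend this picture to adaptive methods on a compact valley. Global results are known for particular networks (Gatmiry et al., 2024). Classical simulated annealing treats arbitrary landscapes, but injects noise in all directions (Holley et al., 1989). Wojtowytsch (2024) studies the selection of minima in a continuous-time model with loss-proportional noise.

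**Stability of minima.** The closest stability result is that of Chemnitz & Engel (2024), who prove that the sign of a Lyapunov exponent determines which minima `SGD` can reach; see also Ziyin et al. (2023). Their theorem identifies the possible limits at a fixed learning rate. Theorem 3.5 shows that annealing reaches the flattest ones with high probability. Zhang & Martiniani (2024) view `SGD` as a process with absorbing states.

**Sign methods and switching.** Keskar & Socher (2017) proposed switching from `Adam` to `SGD`. The way sign and polar maps reshape noise is analyzed by Xiao et al. (2025) and Xie (2026). Wang et al. (2026) study annealed smoothed sign descent on separable data.

**Techniques.** We borrow perturbed test functions from Papanicolaou et al. (1977), homogeneous Lyapunov functions from Baxendale & Stroock (1988), and the weighted contraction argument from Hairer & Mattingly (2011). The function $h$ in Lemma B.6 is constructed as in Fursikov & Imanuvilov (1996). The criterion for tanh in Proposition 3.4 goes back to Sussmann (1992).

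## 6 Conclusion

In a momentum-free Gaussian model satisfying the spanning condition, slowly annealing a soft sign selects a nearly flattest point of a compact valley. A hard switch and Euclidean clipping can both fail to do so. Extending the result to momentum and to exact mini-batch sampling remains open.

## A Verification for the Soft-Sign Maps

**Coordinate-wise maps.** Assumption 3.1 is immediate. Let $\varphi$ be the scalar map and let $J_j$ be the columns of $J$. Condition (1) says that the functions $a\mapsto\varphi(\langle J_j,a\rangle)$ are linearly independent. This fails if a column vanishes or two columns agree up to sign.

Otherwise, choose $a$ so that the numbers $c_j=\langle J_j,a\rangle$ are nonzero and have distinct squares. All odd Taylor coefficients of $\varphi$ are nonzero. A relation $\sum_jw_j\varphi(tc_j)\equiv0$ thus gives $\sum_jw_jc_j^{2k+1}=0$ for all $k\ge0$. By the Vandermonde determinant, $w=0$.

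**Spectral map.** Let $\tilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Then $V^*(X)=\frac12\operatorname{tr}((I+\tilde X^2)^{1/2}-I)$, and $\phi(X)$ is a block of
$$\tilde X(I+\tilde X^2)^{-1/2}=\frac2\pi\int_0^\infty\operatorname{Re}\big(\tilde X+i\sqrt{1+t^2}\,I\big)^{-1}dt.$$
The $j$-th derivative of the integrand is $O((1+t^2)^{-(j+1)/2})$, so the derivatives of $\phi$ are bounded. The function $\sqrt{1+x^2}-\frac12(1+R^2)^{-3/2}x^2$ is convex on $[-R,R]$, and traces of convex functions are convex. Hence $\nabla\phi(X)\succeq(1+\|X\|^2)^{-3/2}I$.

By Taylor expansion, the span in (1) contains $X$ and $XX^\top X$ for every $X$ in the row space of $J$. Take $X=b_ic_i^\top+t\,b_jc_j^\top$ and extract the coefficients of $t$ and $t^2$. The span then contains
$$\langle b_i,b_j\rangle b_ic_j^\top+\langle c_i,c_j\rangle b_jc_i^\top\qquad\text{and}\qquad\langle c_i,c_j\rangle b_ic_j^\top+\langle b_i,b_j\rangle b_jc_i^\top.$$
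By hypothesis it contains every $b_ic_j^\top$, and these matrices span the whole space. ∎

## B Proof of Global Selection

### B.1 Notation

Choose $\rho$ so that $J$ has rank $n$ on $\mathcal N=\{\theta\in\overline\Omega:\|r(\theta)\|\le2\rho\}$. For a closed valley, also require $\|r\|>3\rho$ on $\partial\Omega$. Put
$$p=(\theta,\eta),\qquad\mathcal P=\mathcal N\times[\eta^\star/2,\eta_0],\qquad\kappa=\delta^2/M.$$
Throughout, $\delta$ is sufficiently small. The positive constants $c,C$ may change from line to line, but never depend on $\delta$ or $M$. Estimates are uniform on a compact neighborhood of $\mathcal P$, which contains the successors of all points of $\mathcal P$.

In terms of $y=r(\theta)/\delta$, one step of Algorithm 1 is
$$a=y+\Xi(y)z,\qquad u=\phi(\eta J^\top a),$$
$$\theta'=\theta-\delta u,\qquad\frac1{\eta'}=\frac1\eta+\kappa\|u\|^2,\qquad y'=y+\frac{r(\theta')-r(\theta)}\delta.$$
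We treat $(p,y)$ as independent variables and write $\mathcal DF(p,y)=\mathbb EF(p',y')-F(p,y)$. States with $y=0$ are fixed.

We compare $y'$ with two simpler steps:

- the *frozen* step $y^+=y-\Psi_p(a)$, where $\Psi_p(a)=J\phi(\eta J^\top a)$, with kernel $P=P_p$;
- the *linear* step $y^\circ=y-\eta JJ^\top a$, with kernel $Q=Q_p$.

The jumps $y'-y$ and $y^+-y$ are bounded by a constant $B$. The assumptions and Taylor's theorem give
$$\|a\|\le C\|y\|(1+\|z\|),\qquad\|u\|\le C\min(1,\|a\|),\qquad\|p'-p\|\le C\delta\|u\|,$$
$$\|y'-y^+\|\le C\delta\|u\|^2,\qquad\|y'-y^\circ\|\le C\|a\|^2,\tag{4}$$
$$ce^{-C\|a\|}I\preceq\nabla\Psi_p(a)\preceq CI,\qquad\|\Psi_p(a)-\Psi_{\tilde p}(a)\|\le C\|p-\tilde p\|\|a\|.$$

### B.2 One-Step Estimates

**Lemma B.1 (Densities).** For $y\ne0$, the variable $y^+$ has a density $k(y,w)$ that is $C^1$ in $y$.

(a) For $y$ in a bounded set, $k\le C\|y\|^{-n}$ and $\|\nabla_yk\|\le C\|y\|^{-1}e^{C\|z\|}k$. Here $z$ is the noise value that produces $w$.

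(b) There is $\rho_1>0$ such that $k(y,w)\ge c\|y\|^{-n}\exp(-C\|w-y\|^2/\|y\|^2)$ whenever $\|w-y\|\le\rho_1$.

(c) Let $\mathcal G=\{\|a\|\le c_1\log(1/\delta)\}$, with $c_1$ small enough. For $0<\|y\|\le B+1$, the law of $y'$ restricted to $\mathcal G$ has density at most $C\|y\|^{-n}$, and $\mathbb P(\mathcal G^c)\le C\delta^4\|y\|$.

*Proof.* By (4), $\Psi_p$ is a diffeomorphism onto an open set. Put $a=\Psi_p^{-1}(y-w)$ and $z=\Xi(y)^{-1}(a-y)$. Then
$$k(y,w)=\frac{(2\pi)^{-n/2}e^{-\|z\|^2/2}}{|\det\Xi(y)|\,\det\nabla\Psi_p(a)}.$$
For bounded $y$, we have $\|(\nabla\Psi_p)^{-1}\|\le Ce^{C\|z\|}$. This gives (a), after differentiating $\log k$. At the boundary of the support $\|z\|\to\infty$, so $k$ and its gradient tend to zero. The extension by zero is therefore $C^1$.

The range of $\Psi_p$ contains a ball of some uniform radius $\rho_1$, on which $\|\Psi_p^{-1}(v)\|\le C\|v\|$. This gives (b).

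Finally, $\partial_ay'=-\nabla\Psi_p(a)+O(\delta)$. On the ball defining $\mathcal G$, the symmetric part of $-\partial_ay'$ is at least $ce^{-C\|a\|}I$. Thus $a\mapsto y'$ is injective there, and the density bound follows as in (a). The last claim is a Gaussian tail bound. ∎

**Lemma B.2 (Large residuals).** There are $\alpha>0$, $\varrho<1$ and $R\ge B+1$ such that, for $\|y\|\ge R$ and $j=1,\dots,6$,
$$\max\big(\mathbb Ee^{j\alpha\|y'\|},\ \mathbb Ee^{j\alpha\|y^+\|}\big)\le\varrho\,e^{j\alpha\|y\|}.$$

*Proof.* Write $\Psi_p=\nabla\Phi$ with $\Phi(0)=0$. The function $\Phi$ is even, convex and $B$-Lipschitz, and $\Phi(y)\ge c\|y\|$ for $\|y\|\ge1$. Put $\zeta=\Xi(y)z$. By convexity and symmetry,
$$\mathbb E\langle y,\Psi_p(y+\zeta)\rangle\ge\mathbb E\big[\tfrac12\Phi(\zeta+y)+\tfrac12\Phi(\zeta-y)-\Phi(\zeta)\big].$$
The integrand is nonnegative, and it is at least $\Phi(y)-2B\|\zeta\|$. The latter exceeds $c\|y\|$ on an event of probability bounded below. Hence the mean increment of $\|y\|$ is at most $-c+C/\|y\|+C\delta$ for both steps. Since the increments are bounded, the claim follows for small $\alpha$. ∎

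For $\gamma\in(0,1)$, to be fixed in Lemma B.5, define the weights
$$w_j(y)=\min(1,\|y\|)^\gamma e^{j\alpha\|y\|}.$$
Note that $\mathbb E\|u\|\le Cw_1(y)$.

**Lemma B.3 (Small residuals).** The exponent $\lambda$ exists and is continuous. For each $p_0\in\mathcal P$ there are a neighborhood of $p_0$ and $\rho_2\in(0,1)$, both independent of $\delta$, such that the following hold for $p$ in this neighborhood and $0<\|y\|\le\rho_2$.

(a) We have $\mathcal DN\ge\|y\|^{\gamma'}$ for a continuous function $N(y)$ that is positively homogeneous of some degree $\gamma'\in(0,\gamma]$. If $\lambda(p_0)<0$, then also $N\le-c\|y\|^{\gamma'}$.

(b) If $\lambda(p_0)>0$, then $\mathbb E[(L(y')-L(y))1_{\mathcal G}]\ge\lambda(p_0)/2$ for a function $L(y)=\log\|y\|+L_0(y/\|y\|)$, with $L_0\ge0$ continuous.

*Proof.* Consider the chain (2), started at a unit vector. Its first step is a uniformly nondegenerate Gaussian. So the joint law of $\log\|Y_1\|$ and $Y_1/\|Y_1\|$ dominates $c$ times the uniform law on the product of $[0,1]$ and the sphere.

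By Doeblin's theorem the directions mix at a uniform geometric rate. Therefore $\mathbb E\log\|Y_m\|=m\lambda(p)+O(1)$, uniformly in $Y_0$ and $p$. This proves existence and continuity. Now take $p=p_0$.

Suppose $\lambda<0$. Choose $m$ with $\sup_{Y_0}\mathbb E\log\|Y_m\|\le-1$. Small positive and negative moments of $\|Y_m\|$ are uniformly finite, so $\sup_{Y_0}\mathbb E\|Y_m\|^{\gamma'}<1$ for small $\gamma'$. Take $N=-C\sum_{i<m}Q^i\|\cdot\|^{\gamma'}$.

Suppose $\lambda\ge0$. Splitting off the uniform component at each step writes $\log\|Y_m\|$ as a sum of a Binomial$(m,c)$ number of independent uniform variables, plus a term conditionally independent of them. Hence $\mathbb E|\log\|Y_m\||\to\infty$, uniformly in $Y_0$. The mean of $\log\|Y_m\|$ is bounded below, so $\mathbb E(\log\|Y_m\|)_+\to\infty$. Thus $\inf_{Y_0}\mathbb E\|Y_m\|^\gamma\ge2$ for some $m$. Take $\gamma'=\gamma$ and $N=2\sum_{i<m}Q^i\|\cdot\|^\gamma$.

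In both cases, telescoping gives $QN-N\ge2\|y\|^{\gamma'}$. If $\lambda>0$, the function $L=m^{-1}\sum_{i<m}Q^i\log\|\cdot\|+C$ similarly satisfies $QL-L\ge3\lambda/4$ for large $m$.

By (4), the true step at $p$ and the linear step at $p_0$ differ by at most $C\|y\|(1+\|z\|)^2(\|y\|+\|p-p_0\|)$. Dividing by $\|y\|$ and using dominated convergence proves (a). The same argument proves (b), with uniform integrability of the logarithm supplied by Lemma B.1(c). ∎

### B.3 Recurrence

The next lemma compares the total activity of the chain with its visits to any chosen region. It requires no stability or instability assumption.

**Lemma B.4.** Let $j\le6$ and let $\mathcal P'\subset\mathcal P$ be compact. Let $q(p,y)\ge0$ be continuous on $\mathcal P'\times(\mathbb R^n\setminus\{0\})$, with $q(p,\cdot)\not\equiv0$ for each $p$. Then there is a function $G$, independent of $\delta$ and $M$, such that
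$$-Ce^{j\alpha\|y\|}\le G\le C,\qquad\mathcal DG\ge w_j-Cq\quad\text{for }p\in\mathcal P'.$$

*Proof.* Fix $p_0\in\mathcal P'$. Let $G_1$ be the function $N$ of Lemma B.3, multiplied by a continuous, compactly supported cutoff equal to one on the unit ball. Let $G_2=-e^{j\alpha\|y\|}$.

For small $y$, the cutoff and $G_2$ contribute only $O(\|y\|)$ to the drift. For large $y$, Lemma B.2 applies. Hence, for $p$ near $p_0$,
$$\mathcal D(G_1+G_2)\ge cw_j-C1_{\mathcal A},$$
where $\mathcal A$ is a compact annulus not containing $0$.

Choose a continuous $\tilde q\ge0$, not identically zero and compactly supported away from $0$, with $\tilde q\le q(p,\cdot)$ for $p$ near $p_0$. By Lemma B.1(b), the frozen chain at $p_0$ can reach any open set from any nonzero point. By compactness, $\sum_{i=1}^mP^i\tilde q\ge c$ on $\mathcal A$ for some $m$. Thus $G_3=\sum_{i=0}^{m-1}(m-i)P^i\tilde q$ satisfies
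$$PG_3-G_3=\sum_{i=1}^mP^i\tilde q-m\tilde q\ge c1_{\mathcal A}-m\tilde q.$$
The function $G_3$ is continuous, compactly supported and $O(\|y\|)$. Since $\gamma<1$, replacing $P_{p_0}$ by the true step changes its drift by $o(1)w_j$ as $(p,\delta)\to(p_0,0)$.

A positive combination of $G_1+G_2$ and $G_3$ therefore has drift at least $2w_j-Cq$ near $p_0$. Glue finitely many such functions with a Lipschitz partition of unity in $p$. By (4), this changes the drift by $O(\delta\,\mathbb E\|u\|\,e^{j\alpha\|y\|})=O(\delta w_j)$. ∎

### B.4 Motion Along the Valley

**Lemma B.5 (Corrector).** Let $\gamma$ be small enough. Let $h(\theta)$ be smooth, and put $v=-\langle\nabla h(\theta),u\rangle$. There is a continuous function $\chi_p(y)$, with $|\chi_p|\le Cw_1$, such that
$$\mathbb E[v+\chi_p(y^+)]=\chi_p(y),\qquad\mathbb E|\chi_{p'}(y')-\chi_p(y^+)|\le C\delta w_2(y).\tag{5}$$
The variance $\sigma^2(p,y)=\operatorname{Var}(v+\chi_p(y^+))$ is continuous. If $J(\theta)$ satisfies (1) and $\nabla h(\theta)\notin\operatorname{range}J(\theta)^\top$, then $\sigma^2(p,\cdot)\not\equiv0$.

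*Proof.* Put $\|g\|_j=\sup|g|/w_j$, $\bar w=w_1/\min(1,\|y\|)$ and $[g]=\sup\|\nabla g\|/\bar w$.

*Step 1: odd functions decay.* The kernel $P$ preserves oddness. For $0<\|y\|\le\rho_1/2$, Lemma B.1(b) shows that $P(y,\cdot)$ dominates a fixed multiple of the uniform law on the ball $\{\|w\|\le\|y\|\}$. Subtract this component to obtain a sub-Markov kernel $\tilde P$. For odd $g$, we have $P^kg=\tilde P^kg$.

Let $W=e^{2j\alpha\|y\|}$ with $j\in\{1,2\}$. Lemma B.2 gives $P^mW\le\varrho W+C_0$ for all $m\ge1$. Choose $R'$ so that $C_0\le(1-\varrho)W/2$ for $\|y\|>R'$. By Lemma B.1(b), there are $m$ and $c>0$ with $\tilde P^m1\le1-c$ for $0<\|y\|\le R'$.

For small $t>0$, it follows in both regions that $\tilde P^m(1+tW)\le(1-c')(1+tW)$ with $c'>0$. Hence $\tilde P^kW\le C\varrho_1^kW$ for some $\varrho_1<1$.

Also $\mathbb E\|y^+\|\le C_1\|y\|$ with $C_1\ge1$. For $\gamma\le1/2$, the Cauchy–Schwarz and Jensen inequalities give $\tilde P^kw_j\le C(\varrho_1^{1/2}C_1^\gamma)^kw_j$. Fix $\gamma$ so that $\varrho_2=\varrho_1^{1/2}C_1^\gamma<1$. Then
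$$\|P^kg\|_j\le C\varrho_2^k\|g\|_j\qquad\text{for odd }g\text{ and }j=1,2.\tag{6}$$
The function $b_p(y)=\mathbb Ev$ is odd, with $|b_p|\le C\min(1,\|y\|)$ and $\|\nabla b_p\|\le C$. Define $\chi_p=\sum_{k\ge0}P_p^kb_p$. This gives the bound on $\chi_p$ and the identity in (5).

*Step 2: regularity in $y$.* For $y$ in a bounded set, Lemma B.1(a) gives $\|\nabla Pg\|\le C\|g\|_1\bar w$.

For large $y$, differentiate along the path instead. Gaussian integration by parts gives $\mathbb E[\nabla\Psi_p(a)]\,\Xi(y)=\mathbb E[\Psi_p(a)z^\top]$. Since $0\preceq\nabla\Psi_p\preceq CI$, it follows that $\mathbb E\|\nabla\Psi_p(a)\|^2\le C/\|y\|$. Moreover, $\|\partial_yy^+\|\le1+C\|\nabla\Psi_p(a)\|(1+\|z\|)$. Lemma B.2 now yields
$$\|\nabla Pg\|\le[g]\,(\varrho+C\|y\|^{-1/2})\,\bar w.$$
Together, the two estimates give $[Pg]\le\frac{1+\varrho}2[g]+C\|g\|_1$. By (6), $\sum_k[P^kb_p]\le C$. So $\chi_p$ is $C^1$ away from $0$, and $[\chi_p]\le C$.

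Consequently, for $x\neq0$ and bounded $e$,
$$|\chi_p(x+e)-\chi_p(x)|\le C\|e\|\,\bar w(x).\tag{7}$$
Indeed, use the gradient bound if $\|e\|\le\min(1,\|x\|)/2$, and the bound $|\chi_p|\le Cw_1$ otherwise.

*Step 3: perturbations.* For $\|y\|\le B+1$, the variable $y^+/\|y\|$ has a bounded density, so its norm has bounded negative moments of every order below one. For larger $y$, we have $\|y^+\|\ge1$. Hölder's inequality therefore gives
$$\mathbb E[\|a\|\,\bar w(y^+)]\le Cw_2(y).\tag{8}$$
The difference $D=\chi_p-\chi_{\tilde p}$ solves
$$D=P_pD+\big(b_p-b_{\tilde p}+(P_p-P_{\tilde p})\chi_{\tilde p}\big).$$
The bracket is odd. By (4), (7) and (8), it is bounded by $C\|p-\tilde p\|w_2$. Thus (6) gives $|\chi_p-\chi_{\tilde p}|\le C\|p-\tilde p\|w_2$.

Apply this to $\chi_{p'}(y')-\chi_p(y')$, and apply (7) and (8) to $\chi_p(y')-\chi_p(y^+)$. With (4), this proves the inequality in (5). Continuity of $\sigma^2$ follows by dominated convergence.

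*Step 4: nondegeneracy.* Suppose $\sigma^2(p,\cdot)\equiv0$. Since $a$ has full support,
$$-\langle\nabla h,\phi(\eta J^\top a)\rangle=\chi_p(y)-\chi_p(y-\Psi_p(a))\qquad\text{for all }a\text{ and all }y\ne0.$$
The left side does not depend on $y$, and $\Psi_p(a)$ covers a ball around $0$. Hence $\nabla\chi_p$ is constant, say $\chi_p(y)=\langle\xi,y\rangle$. Then $\nabla h+J^\top\xi$ is orthogonal to every $\phi(\eta J^\top a)$. By (1), $\nabla h=-J^\top\xi$, a contradiction. ∎

**Lemma B.6 (Exploration).** Let $U$ be an open ball meeting $\Gamma$, and let $\nu>0$. Define the target $\mathcal T=\{\theta\in U,\ \|y\|<\nu\}$. There are $\rho'\in(0,\rho)$ and a function $F$ such that $|F|\le C(1+\delta^2e^{3\alpha\|y\|})$ and
$$\mathcal DF\ge\delta^2w_3$$
at all states outside $\mathcal T$ with $p\in\mathcal P$ and $\|r(\theta)\|\le\rho'$.

*Proof.* First choose a smooth $h\ge0$ whose restriction to $\Gamma$ has no critical point in $(\Gamma\cap\overline\Omega)\setminus U$. To do so, take a connected, relatively compact open subset of $\Gamma$ that contains $\Gamma\cap\overline\Omega$ and meets $U$. A Morse function has finitely many critical points in this subset, and a diffeomorphism supported in it moves them into $U$. In dimension one the choice is elementary. Then extend the function from $\Gamma\cap\overline\Omega$ and a neighborhood of it in $\Gamma$ to the ambient space.

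The two hypotheses at the end of Lemma B.5 are open conditions. For small $\rho'$, they therefore hold at every $\theta\in\mathcal N\setminus U$ with $\|r(\theta)\|\le\rho'$. Apply Lemma B.4 on $\mathcal P'=\{p\in\mathcal P:\|r(\theta)\|\le\rho'\}$, with $j=3$ and
$$q=\sigma^2+\operatorname{dist}(\theta,U^c)\,(\nu-\|y\|)_+.$$
Outside $\mathcal T$ we have $q=\sigma^2$. So there is $\mu>0$ such that $\frac12\sigma^2+\mu\mathcal DG\ge\mu w_3$ there. For a large constant $A$, put
$$F=e^{Ah(\theta)}\big(1+\delta A\chi_p+\tfrac12\delta^2A^2\chi_p^2+\delta^2A^2\mu G\big).$$
The bound on $|F|$ is immediate. Taylor's theorem gives
$$e^{A(h(\theta')-h(\theta))}=1+\delta Av+\tfrac12\delta^2A^2v^2+\mathcal E,\qquad|\mathcal E|\le(CA\delta^2+C_A\delta^3)\|u\|^2,$$
where only $C_A$ depends on $A$.

Multiply out, and use (5) to replace $\chi_{p'}(y')$ by $\chi_p(y^+)$. Every remaining product of order $\delta^3$ or higher contains a factor $O(\|u\|)$. Hence
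$$
\begin{aligned}
e^{-Ah}\mathcal DF\ge{}&\delta A\,\mathbb E[v+\chi_p(y^+)-\chi_p(y)]\\
&+\delta^2A^2\Big(\tfrac12\mathbb E[(v+\chi_p(y^+))^2]-\tfrac12\chi_p(y)^2+\mu\mathcal DG\Big)-(CA\delta^2+C_A\delta^3)w_3.
\end{aligned}
$$
By (5), the first term vanishes and the large bracket equals $\frac12\sigma^2+\mu\mathcal DG$. Outside $\mathcal T$, the right side is thus at least $\delta^2(\mu A^2-CA-C_A\delta)w_3$. Choose $A$ large and then $\delta$ small. ∎

### B.5 Proof of the Main Theorem

Choose $\bar x\in\Gamma\cap\Omega$ and $\bar\eta>(1-\varepsilon)\eta^\star$ with $\lambda(\bar x,\bar\eta)<0$. Let
$$\mathcal U=\{\|\theta-\bar x\|<2b,\ |\eta-\bar\eta|<2b\}.$$
Take $b$ so small that $\mathcal U\subset\mathcal P$, that its $\theta$-component lies in $\Omega$, that Lemma B.3(a) holds on it, and that $\bar\eta-2b>(1-\varepsilon)\eta^\star$. In particular, $\bar\eta+b<\eta_0$. The target $\mathcal T$ will use $U=\{\|\theta-\bar x\|<b\}$.

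We choose $\nu$, then $M$, and then $\delta$. Below, $o(1)$ refers to $\delta\to0$ with $M$ fixed.

**Step 1: capture.** Start in $\mathcal T$ with $|\eta-\bar\eta|\le b$, and stop on leaving $\mathcal U\times\{\|y\|\le\rho_2\}$. By Lemma B.3(a), the stopped process $-N(y_k)$ is a nonnegative supermartingale, and $\mathbb E\sum\|y_k\|^{\gamma'}\le C\nu^{\gamma'}$.

The probability that $\|y\|$ exceeds $\rho_2$ is therefore at most $C\nu^{\gamma'}$. By (4), the expected total movement of $p$ is at most $C\delta\nu^{\gamma'}$. Fix $\nu$ so that the process stays in $\mathcal U$ forever with probability at least $1-\varepsilon/4$. This also fixes $\rho'$ and $F$ in Lemma B.6.

**Step 2: initial descent.** While $\|y_k\|>R$ and $p_k\in\mathcal P$, the process $\varrho^{-k}e^{\alpha\|y_k\|}$ is a supermartingale. Its initial value is at most $e^{\alpha\rho/\delta}$.

With probability $1-o(1)$, the residual stays below $2\rho$ during this phase, and within $C/\delta$ steps the chain either leaves $\Omega$ or reaches $\|y\|\le R$. Meanwhile $\eta$ changes by $O(\delta)$. Restarting time, we may assume that $\delta\le\|y_0\|\le R$ and that the current effective rate exceeds $\bar\eta+b$.

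Let $T$ be the first time at which $\theta_k\notin\Omega$, or $\|r(\theta_k)\|>\rho'$, or $\eta_k<\eta^\star/2$.

**Step 3: total activity.** The schedule gives $\sum_{k<T}\|u_k\|^2\le C/\kappa$. Apply Lemma B.4 with $j=6$ and $q=\mathbb E\|u\|^2$. Since $G\le C$, optional stopping and the bound on the jumps yield
$$\mathbb E\sum_{k<T}w_6(y_k)\le C/\kappa,\qquad\mathbb E\sup_{k\le T}e^{6\alpha\|y_k\|}\le C/\kappa.\tag{9}$$
With probability $1-o(1)$, we thus have $\|y_k\|\le C\log(1/\delta)$ for all $k\le T$. This proves statement 3 and excludes stopping through $\|r\|>\rho'$. For a closed valley, Steps 2 and 3 also exclude leaving $\Omega$, because $\|r\|>3\rho$ on $\partial\Omega$.

On $\{T=\infty\}$, (9) gives $y_k\to0$ and $\sum_k\|u_k\|<\infty$ almost surely. So $\theta_k$ converges to a point of $\Gamma$.

**Step 4: the temperature stops in time.** Let $T_1$ be the first time with $\eta_k\le\bar\eta+b$. Let $T_2\ge T_1$ be the first time at which the state lies in $\mathcal T$ or $\eta_k<\bar\eta-b$. Truncate both times at $T$. Lemma B.6, optional stopping and (9) give
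$$\delta^2\,\mathbb E\sum_{T_1\le k<T_2}w_3(y_k)\le C\Big(1+\delta^2\,\mathbb E\sup_{k\le T}e^{3\alpha\|y_k\|}\Big)\le C(1+\delta^2\kappa^{-1/2}).$$
The expected increase of $1/\eta$ between $T_1$ and $T_2$ is therefore at most
$$C(\kappa\delta^{-2}+\kappa^{1/2})\le C(M^{-1}+\delta).$$
Falling below $\bar\eta-b$ requires an increase of at least a fixed constant. By Markov's inequality, it has probability at most $\varepsilon/4$ once $M$ is large and $\delta$ is small.

Combine this with Step 1. Outside an event of probability $\varepsilon/2+o(1)$, either the iterates leave $\Omega$, or $T=\infty$ and $\eta_\infty\ge\bar\eta-2b>(1-\varepsilon)\eta^\star$.

**Step 5: few iterates are unstable.** Fix $\ell>0$ and put $\mathcal K=\{p\in\mathcal P:\lambda(p)\ge\ell\}$. Cover $\mathcal K$ by finitely many neighborhoods from Lemma B.3(b), with associated functions $L_i$. Take Lipschitz functions $\zeta_i\ge0$ supported in these neighborhoods, with $\sum_i\zeta_i\ge1$ on $\mathcal K$. Define
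$$H(p,y)=\sum_i\zeta_i(p)\min(L_i(y),0)\le0.$$
Call a step *bad* if $\|y\|\le B+1$ and $\mathcal G$ fails. We claim that, for $y\ne0$,
$$\mathbb E[H(p',y')1_{\text{not bad}}]-H(p,y)\ge\tfrac\ell2\,1_{\mathcal K}(p)-C_\ell\,w_1(y).\tag{10}$$

For small $y$, this follows from Lemma B.3(b) and $L_i(y)\le0$. Truncating $L_i(y')$ at zero costs $O(\|y\|)$. Replacing $\zeta_i(p)$ by $\zeta_i(p')$ costs $O(\|y\|(1+|\log\|y\||))$, by Lemma B.1(c). Both errors are $O(w_1)$.

For the remaining $\|y\|\le B+1$, the left side of (10) is bounded below by Lemma B.1(c). For $\|y\|>B+1$, it is zero. Increasing $C_\ell$ proves (10) in these two cases. The required smallness of $\delta$ does not depend on $\ell$.

By Lemma B.1(c) and (9), a bad step occurs before $T$ with probability at most $CM\delta^2$. Until the first bad step, $y_k\ne0$ almost surely. Sum (10), setting $H$ to zero after that step. The expected number of visits to $\mathcal K$ before $T$ and before the first bad step is then at most
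$$C_\ell\big(\log(1/\delta)+\kappa^{-1}\big)\le C_\ell'M\delta^{-2}.$$
Taking $\ell=\varepsilon$ and using Markov's inequality gives statement 2, with additional failure probability at most $\varepsilon/4+o(1)$. Taking $\ell=1,\frac12,\frac13,\dots$ shows that each set $\mathcal K$ is almost surely visited only finitely often on the event under consideration. By continuity, $\lambda(\theta_\infty,\eta_\infty)\le0$.

The total failure probability is at most $3\varepsilon/4+o(1)$. ∎

## C Sharpness and Separations

### C.1 Proof of Corollary 3.6

We find $0<t_-\le t_+$, depending only on $n$ and $s$, such that $\lambda<0$ when $\eta S<t_-$ and $\lambda>0$ when $\eta S>t_+$. Then $\eta^\star\ge t_-/\inf S$ and $\eta_\infty S(\theta_\infty)\le t_+$, so we may take $K_{n,s}=t_+/t_-$.

Work in an eigenbasis of $\eta JJ^\top$, with eigenvalues $t=t_1\ge\dots\ge t_n>0$. Here $t=\eta S$.

**Stability.** For $t<2$, put $W(y)=\sum_iy_i^2/(t_i(2-t_i))$. Then
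$$\mathbb EW(y^\circ)=W(y)-\Big(1-s^2\sum_i\frac{t_i}{2-t_i}\Big)\|y\|^2.$$
So we may take $t_-=2/(1+ns^2)$.

**Instability.** Let $t>2$, and put $\beta=t/(t-1)\in(1,2)$ and $\pi(y)=|y_1|/\|y\|$. Define $\ell(\sigma)=\mathbb E\log|1+\sigma z_1|$. This function is bounded below and tends to zero as $\sigma\to0$. We have
$$\mathbb E\log|y_1^\circ|-\log|y_1|=\log(t-1)+\ell\big(s\beta/\pi(y)\big).\tag{11}$$
Hence $\lambda\ge\log(t-1)-C$, which gives a finite $t_+$.

Now let $s\le1$ and $\|y\|=1$. Write $Z=y^\circ/(t-1)=A_0y+sB_0z$, where $\|A_0\|=1$ and $\|B_0\|\le2$. Then
$$\|Z\|^2\le1+X,\qquad X=2s\langle A_0y,B_0z\rangle+4s^2\|z\|^2,$$
so $\|Z\|^{-1}\ge1-X/2$.

The variable $|Z_1|$ is distributed as $|\pi+s\beta z_1|$, and it differs from $\pi$ by at most $2s|z_1|$. It follows that $\mathbb E[|Z_1|X]\le C_ns^2$. For each $A>0$, we obtain
$$\mathbb E\pi(y^\circ)\ge\pi(y)+c_As\,1\{\pi(y)\le As\}-C_ns^2.$$
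Since $0\le\pi\le1$, the long-run expected fraction of times with $\pi\le As$ is at most $C_ns/c_A$. Averaging (11) gives
$$\lambda\ge\log(t-1)-C\,C_ns/c_A-\sup_{\sigma\le2/A}|\ell(\sigma)|.$$
Letting $s\to0$ and then $A\to\infty$ shows that we may take $t_+\to2$.

**One residual.** For $n=1$, put $v=1/t$ and let $w\sim N(1,s^2)$. Then $\lambda=\mathbb E\log|v-w|-\log v$.

Its derivative in $v$ is $D=H-1/v$, where $H(v)=\mathrm{p.v.}\,\mathbb E(v-w)^{-1}$. Gaussian integration by parts gives $s^2H'=1-(v-1)H$. At any zero of $D$, therefore, $s^2D'=1/v+s^2/v^2>0$. So $D$ has at most one zero.

The exponent tends to $+\infty$ as $v\to0$, and to zero from below as $v\to\infty$. It thus has exactly one zero, at which it changes sign, and we may take $t_-=t_+$. ∎

### C.2 Proof of Theorem 4.1

Condition (1) depends only on the row space of $J$. The first claim follows by taking $\Omega=\{\|J_0\theta\|<1\}$ modulo the lattice.

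Suppose (1) fails, and let $w$ be a unit vector orthogonal to every $\phi(J_0^\top a)$. Differentiating at $a=0$ gives $J_0w=0$. Let $\psi$ be a positive $4$-periodic function of $\langle w,\theta\rangle$ that equals $1$ on $[-1,1]$ and has minimum $K^{-1/2}$.

While $|\langle w,\theta\rangle|<1$, the Jacobian equals $J_0$. All gradients and momentum buffers then lie in $\operatorname{range}J_0^\top$, so every update is orthogonal to $w$. Thus $\langle w,\theta_k\rangle$ is constant, and every limit in the valley has sharpness $\|J_0\|^2=K\min S$. ∎

### C.3 Proof of Theorem 4.2

Use the orthonormal coordinates
$$\xi=(2\theta_1-\theta_2)/\sqrt5,\qquad\zeta=(\theta_1+2\theta_2)/\sqrt5.$$
Let $r=\psi(\xi)\zeta$, where $\psi$ is smooth, positive and periodic, equals $e^{\xi^2/2}$ on $[-1,1]$, and has minimum $K^{-1/2}$. Start with $|\xi_0|<1/2$ and $|\zeta_0|<1/4$.

On the valley $\{\zeta=0\}$, we have $S=\psi^2$, and $J$ is a multiple of $(1,2)$. Proposition 3.4, Theorem 3.5 with $\Omega=\{|\zeta|<1/4\}$, and Corollary 3.6 give statement 2.

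Now consider a hard switch with $|\zeta_k|\le1/4$ for all $k$. While $|\xi|\le1$, the gradient of $r$ in the original coordinates is a positive multiple of $(1+2\xi\zeta,\ 2-\xi\zeta)$, whose entries are both positive. Sign steps are therefore parallel to $(1,1)$ and conserve $\xi-\zeta/3$. Hence $|\xi_k|\le2/3$ throughout the first phase.

A step parallel to the gradient has the form
$$\zeta'=\zeta+t,\qquad\xi'=\xi(1+t\zeta),$$
with $|t|\le1/2$. Since $0<1+t\zeta\le e^{t\zeta}$,
$$|\xi'|\,e^{-\zeta'^2/2}\le|\xi|\,e^{-\zeta^2/2}.$$
By induction, $|\xi_k|\le\frac23e^{1/32}<1$ throughout the second phase. Every limit in the valley therefore has $S=e^{\xi^2}\ge1$. ∎
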